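# Lower Bounds for Deterministic and Stochastic Linear-Quadratic Control with One or Two State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for finding an exactly optimal first decision in the generalized linear-quadratic control problems of Rockafellar and Wets, with rational data and stages of bounded size. The deterministic problem is P-complete with one state variable, even when it is strongly convex and its matrices are fixed and time-invariant. When the control matrices are random and independent across stages, the linear case is PSPACE-complete with one state variable and EXP-complete with two. For two state variables there is an absolute constant $\delta>0$ such that no algorithm runs in time $|\Omega|^\delta$ times a polynomial in the input length, where $\Omega$ is the set of scenarios. This last bound needs no unproved hypothesis.

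**Keywords:** discrete-time optimal control, multistage stochastic programming, decomposition, dynamic programming, computational complexity.

## 1. Introduction

Rockafellar and Wets [**1**] showed that a broad class of constrained control problems has a Lagrangian whose minimization and maximization split into small subproblems, one for each time and each atom of information. They measured a stochastic problem by counting its variables over the whole scenario tree, and they recommended approximate methods because this count is so large.

One might hope to do much better when the state has only one or two components and the disturbances are independent. Dynamic programming then replaces the tree by a short sequence of convex functions on a line or a plane. Without inequalities, the deterministic problem can even be solved in parallel time logarithmic in the horizon [**2**], [**3**]. With inequalities, linear programs of small treewidth can be solved in nearly linear time per digit of accuracy [**4**].

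We show that for exact optimality these hopes fail, once inequalities may involve states and controls jointly as in [**1**]. A single state variable makes the deterministic problem P-complete (§3) and the linear stochastic problem PSPACE-complete (§5). With two state variables, some fixed power of the number of scenarios is unavoidable in the running time (§6). Since a polynomial in that number suffices, the measure of size in [**1**] is correct up to its exponent. Throughout, the numbers of controls, constraints and outcomes per stage are bounded by an absolute constant.

The closest earlier results known to us are as follows. Linear programming is P-hard [**5**], and it remains so with two variables per inequality, although feasibility of such systems is in NC for bounded treewidth [**6**]. Our deterministic linear instances have two variables per inequality, and their graph is a path. Two-stage stochastic programming is #P-hard [**7**], [**8**], as is single-item inventory control [**9**]. Dyer and Stougie [**7**] obtained PSPACE-hardness for multistage problems of unbounded dimension in which later distributions depend on earlier decisions. Here the distributions are exogenous and the dimension is one or two.

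Several ingredients are borrowed. Simulation of circuits by iterated absolute differences is due to Helmbold and Mayr [**10**], in the language of list scheduling; we prove the version we need. Generating a polygonal parabola by folding is a device used by Yarotsky [**11**], among others. Our recursive definitions resemble the hierarchical specifications studied in [**12**], and §4 uses the disjunctive formulation of Balas [**13**]. The main new point is that a position in the scenario tree can be stored in a state variable that is already in use, with no loss of convexity or exactness.

Our instances contain numbers of polynomial length, and the cost of a wrong first decision can be extremely small. Approximation results such as those of [**9**] and [**14**] are therefore unaffected.

## 2. Control Problems with Small Stages.

As in [**1**], let
$$\rho_{V,Q}(r)=\sup_{v\in V}\{r\cdot v-\tfrac12v\cdot Qv\}.$$
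The states lie in $\mathbb R^d$ and satisfy
$$x_0=B_0u_0+b_0,\qquad x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau\quad(\tau=1,\dots,T),$$
with $u_\tau\in U_\tau$. We take $U_0=[0,1]$. Every $U_\tau$ is a bounded box, every $V_\tau$ is a box, and $P_\tau,Q_\tau$ are diagonal and positive semidefinite. The subproblems in [**1**, Theorems 3.4 and 4.3] then have closed-form solutions.

The probability space is a finite product $\Omega=\Omega_1\times\dots\times\Omega_T$ with independent coordinates $\omega_\tau$, all outcomes having positive probability. Only $A_\tau,B_\tau,b_\tau$ may depend on $\omega_\tau$. The information field $\mathcal G_\tau$ is generated by $\omega_1,\dots,\omega_{\tau-1}$, so $u_\tau$ is chosen before $\omega_\tau$ is seen. Problem $(\mathcal P_{\rm sto})$ of [**1**] then has the convex cost-to-go functions
$$
\begin{aligned}
G_T(x)&=-c_{T+1}\cdot x+\rho_{V_{T+1},Q_{T+1}}(q_{T+1}-C_{T+1}x),\\
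G_{\tau-1}(x)&=\min_{u\in U_\tau}\big\{p_\tau\cdot u+\tfrac12u\cdot P_\tau u-c_\tau\cdot x+\rho_{V_\tau,Q_\tau}(q_\tau-C_\tau x-D_\tau u)\\
&\qquad\qquad+E\,G_\tau(A_\tau x+B_\tau u+b_\tau)\big\}.
\end{aligned}\tag{2.1}
$$
The optimal initial controls minimize $p_0u_0+\frac12P_0u_0^2+G_0(B_0u_0+b_0)$ over $[0,1]$. If $\Omega$ is a single point, we have $(\mathcal P_{\rm det})$.

A problem is *linear* if all $P_\tau$ and $Q_\tau$ vanish. An orthant $V_\tau$ then expresses ordinary linear inequalities. The *stage size* is the largest of the dimensions of the spaces containing $U_\tau,V_\tau$ and the cardinalities $|\Omega_\tau|$. The input lists the rational data and probabilities stage by stage, in binary. We study the question

$$(\mathcal D)\qquad\text{is the optimal value finite and attained with }u_0=0\,?$$

For complexity classes, their standard complete problems and the time hierarchy theorem we refer to [**15**].

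**Proposition 2.1.** *Question $(\mathcal D)$ can be decided in time polynomial in $|\Omega|$ and the input length. Thus it lies in EXP, and in P for deterministic problems. For linear problems with $d=1$ and any fixed bound on the stage size, it lies in PSPACE.*

**Proof.** Written out over the scenario tree, the problem is a convex quadratic program [**1**]. Its value can be computed exactly in polynomial time [**16**], both with and without the condition $u_0=0$.

For the last assertion, confine the states to intervals $[-R_\tau,R_\tau]$. The integers $R_\tau$ have polynomial length and are chosen so that the dynamics map each interval into the next. We claim that the breakpoints of $G_\tau$ on its interval, including the endpoints of its domain, lie in $N_\tau^{-1}\mathbb Z$ for a computable integer $N_\tau$ of polynomial length. This is clear for $\tau=T$.

Given the claim for $\tau$, consider the following hyperplanes in the space of $(x,u)$: those bounding the box, those on which a component of $q_\tau-C_\tau x-D_\tau u$ vanishes, and those on which a possible next state takes a value in $N_\tau^{-1}\mathbb Z$. The minimand in (2.1) is affine or infinite on each relatively open cell of this arrangement. Hence the breakpoints of $G_{\tau-1}$ are $x$-coordinates of its vertices.

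Clear the denominators of the stage data. There are boundedly many distinct normals, so the product $\Delta_\tau$ of the absolute values of all nonzero minors of their matrix has polynomial length. By Cramer's rule we may take $N_{\tau-1}=N_\tau\Delta_\tau$.

The same argument shows that at a feasible state with denominator $N'$, some optimal control has denominator $N'N_\tau\Delta_\tau$. The initial control can be taken at an endpoint or a breakpoint. Working forward, we obtain grids with denominators of polynomial length that contain an optimal policy, whether or not $u_0=0$ is imposed. All resulting costs have a common denominator of polynomial length. Depth-first evaluation of (2.1) over these grids therefore takes polynomial space. □

## 3. Deterministic Model.

The *folding map* of a list of integers $a_1,a_2,\dots$ sends $s_0$ to the last term of the sequence
$$s_j=|s_{j-1}-a_j|.$$
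It has slope $\pm1$ on each interval $[i,i+1]$, $i\in\mathbb Z$.

**Proposition 3.1.** *Let $g:\{0,\dots,2^n-1\}\to\{0,\dots,2^{n'}-1\}$, with $n,n'\ge1$, be computed by a topologically ordered Boolean circuit having $m-1$ inputs and gates in all. One can compute in logarithmic space a power of two $Z$, with $\log Z=O(mn')$, and fewer than $2m$ positive integers $a_j\le K:=2^nZ$, whose folding map sends $Zk$ to $2g(k)$ for every $k$.*

*If $n'=1$ and the integer $2$ is appended to the list, the resulting map $\Phi$ has slope $2g(k)-1$ on $[Zk,Zk+1]$.*

**Proof.** Represent bits by signs. Let $\sigma_1,\dots,\sigma_n$ represent $k$, most significant bit first, let $\sigma_{n+1}=1$, and let $\sigma_{n+2},\dots,\sigma_m$ be the gate values. Each gate is a majority of three earlier signals, possibly negated or repeated:
$$\sigma_j=\operatorname{sgn}d_j,\qquad d_j=\sum_{i<j}e_{ji}\sigma_i\in\{\pm1,\pm3\}.$$
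The output can be written as $2g(k)=\sum_ie_{m+1,i}\sigma_i$. Put $e_{ji}=0$ for $j\le n+1$. In every case $\sum_i|e_{ji}|\le2^{n'+1}$.

Let $\beta=2^{n'+5}$. Set $S_j=\beta^{m+1-j}$ for $n+1\le j\le m+1$, and $S_j=2^{n+1-j}S_{n+1}$ for $j\le n$. Then
$$2^{n'+1}\sum_{j>i}S_j<S_i\qquad(i\ge n+1).\tag{3.1}$$
Define
$$t_i=\sum_{j>i}e_{ji}S_j,\qquad r_i=\sum_{i<j\le n+1}\sigma_jS_j+\sum_{j>i}S_j\sum_{l\le i}e_{jl}\sigma_l.$$
We have $|t_i|<S_i$, $r_0=(4k-2^{n+1}+3)S_{n+1}$ and $r_m=2g(k)$. With $Z=4S_{n+1}$, a fold at $(2^{n+1}-3)S_{n+1}$ takes $Zk$ to $|r_0|$.

To pass from $|r_{i-1}|$ to $|r_i|$ we use the identity $\big||r|-a\big|=|r-a\operatorname{sgn}r|$ for $r\ne0$. By (3.1), and because $S_{i+1}+\dots+S_{n+1}=S_i-S_{n+1}$ for $i\le n$, the sign of $r_{i-1}$ is always $\sigma_i$. For $i\le n+1$,
$$r_{i-1}-\sigma_i(S_i-t_i)=r_i,$$
so one fold at $S_i-t_i$ suffices. For a gate,
$$r_{i-1}-\sigma_i(2S_i-t_i)=(d_i-2\sigma_i)S_i+r_i.$$
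Here $d_i-2\sigma_i=\pm1$ and $|r_i|<S_i$, so folds at $2S_i-t_i$ and then at $S_i$ suffice. All these integers are sums of explicitly given signed powers of two and can be computed in logarithmic space.

If $n'=1$, the image of $Zk+1$ is $1$ or $3$. After a further fold at $2$ we get $\Phi(Zk)=2-2g(k)$ and $\Phi(Zk+1)=1$. □

Let $h$ be the piecewise linear function that interpolates $x^2$ at the integers. Its slope on $[i,i+1]$ is $2i+1$. Adding $h$ to a small multiple of a folding map allows the map to be produced by convex minimization.

**Proposition 3.2.** *Let $K\ge1$ and $a$ be integers. Suppose $F=h+\psi$ on $[0,K]$, where $\psi$ is $\frac12$-Lipschitz. Then for $|x-a|\le K$,*
$$2ax-a^2+\min_{0\le u\le K}\{F(u)+2K(|x-a|-u)_+\}=h(x)+\psi(|x-a|).\tag{3.2}$$
*The same holds if the penalty is replaced by the constraint $u\ge|x-a|$.*

**Proof.** On $[0,K]$ the function $F$ is increasing, with Lipschitz constant less than $2K$. The minimum is therefore at $u=|x-a|$. Moreover $h(|x-a|)=h(x)-2ax+a^2$, because both sides are affine between consecutive integers and agree at the integers. □

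Start from $h(x)=x$ on $[0,1]$ and apply (3.2) with $\psi=0$ and $a=K=1,2,4,\dots$. After $j$ steps one has $h$ on $[0,2^j]$. A further step with $a=0$ gives $h$ on $[-2^j,2^j]$.

Next take $\psi(x)=\frac12x$ and apply (3.2) with the integers of Proposition 3.1 in reverse order. The result is a function equal to
$$h+\tfrac12\Phi\quad\text{on }[0,K].\tag{3.3}$$

**Theorem 3.3.** *Question $(\mathcal D)$ is P-complete for deterministic linear problems with one state, one bounded control and two further inequalities per stage. The hard instances have a unique optimal $u_0$, which is $0$ or $1$.*

**Proof.** In its constrained form, each use of (3.2) is, up to an additive constant, a stage with $x_\tau=u_\tau$ and $u_\tau\ge\pm(x_{\tau-1}-a)$. Thus (3.3) is a cost-to-go function $G_0$, up to a constant.

Given a circuit and an input $k$, put $x_0=Zk+u_0$ and $p_0=-(2Zk+1)$. The objective is affine in $u_0\in[0,1]$ with slope $g(k)-\frac12$. This reduces the circuit value problem to $(\mathcal D)$. Membership in P comes from Proposition 2.1. □

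The difficulty persists under strong convexity and arbitrarily weak coupling between stages.

**Theorem 3.4.** *Fix a power of two $\gamma\le\frac14$. Question $(\mathcal D)$ is P-complete for the problems of minimizing*
$$\sum_{\tau=0}^T\big[p_\tau u_\tau+\tfrac12(1-\tfrac12\gamma^2)u_\tau^2\big]+\tfrac12\sum_{\tau=1}^T\sum_{\pm}\big(\pm\gamma(x_{\tau-1}-\alpha_\tau)-u_\tau\big)_+^2+\tfrac14\gamma^2x_T^2\tag{3.4}$$
*subject to $u_0\in[0,1]$, $x_0=u_0+b_0$, and $x_\tau=u_\tau\in[-1,1]$ for $\tau\ge1$. Only $T$, $b_0$, $p_\tau$ and $\alpha_\tau$ vary with the instance.*

**Proof.** This is of the form in §2, with $V_\tau=\mathbb R^2_+$ and $Q_\tau=I$ for $\tau\le T$, and with $V_{T+1}=\mathbb R$, $Q_{T+1}=2$, $C_{T+1}=\gamma$.

Let $a_1,\dots,a_T$ define the map $\Phi$ of Proposition 3.1. Starting from $s_0=Zk+\frac12$, all the $s_\tau$ lie in $[\frac12,K]$. Put $\theta=\gamma/2$, $\alpha_{T+1}=0$, and
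$$b_0=\frac{s_0}{2K},\qquad \alpha_\tau=\frac{\theta^{\tau-1}a_\tau}{2K},\qquad p_0=\tfrac12\gamma^2(\alpha_1-b_0),\qquad p_\tau=\tfrac12\gamma^2\alpha_{\tau+1}.$$

Ignore the bounds on the controls for now. We claim that $G_\tau(x)=\frac14\gamma^2(x-\alpha_{\tau+1})^2$ up to a constant. This holds for $\tau=T$. If it holds for $\tau$, then with $y=\gamma|x_{\tau-1}-\alpha_\tau|$ the control $u_\tau$ minimizes
$$\tfrac12u^2+\tfrac12(y-u)_+^2+\tfrac12(-y-u)_+^2.$$
The minimizer is $y/2$ and the value is $y^2/4$, which proves the claim. The optimal solution is consequently $u_0=0$, $u_\tau=\theta^\tau s_\tau/(2K)$. At this solution the arguments of the positive parts in (3.4) are $u_\tau$ and $-3u_\tau$, and $u_\tau\ge\theta^T/(4K)$.

Now increase $p_T$ by $\varepsilon=\theta^T/(16K)$. By strong convexity the minimizer moves by at most $2\varepsilon$. The arguments just mentioned move by at most $3\varepsilon$ and keep their signs. Both minimizers thus lie inside one region where (3.4) is quadratic.

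The Hessian $\mathcal H$ there is positive definite and tridiagonal, with off-diagonal entries $-\gamma\operatorname{sgn}(s_{\tau-1}-a_\tau)$. By Cramer's rule the new minimizer has
$$u_0=-\varepsilon\gamma^T\,\Phi'(s_0)/\det\mathcal H.$$
It satisfies all the bounds except possibly $u_0\ge0$. If $g(k)=0$, it has $u_0>0$ and is the unique constrained optimum. If $g(k)=1$, it has $u_0<0$, and convexity forces $u_0=0$ at the constrained optimum. □

On (3.4), the iteration suggested after [**1**, Theorem 3.5] contracts distances by a factor less than $2\gamma$. Indeed, its stage problems are strongly convex-concave with modulus at least $\frac78$, and the coupling between stages has norm $\sqrt2\gamma$. Each digit of accuracy therefore costs a bounded number of parallel sweeps. Nevertheless, unless P = NC, polynomially many processors cannot decide in polylogarithmic time whether the first bound is active.

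## 4. Recursive Definitions as Stochastic Problems.

It is convenient to work with several convex functions at once, whereas (2.1) offers one per stage. We now show that the extra freedom requires no extra state variable.

A *scheme* on $\mathbb R^d$ is a list of functions $F_0=0,F_1,\dots,F_T$ in which each $F_i$, $i\ge1$, is given by a *rule*
$$F_i(x)=\min_{u\in U}\Big\{\chi(x,u)+\sum_lw_lF_{j_l}(L_l(x,u))\Big\},\qquad j_l<i.\tag{4.1}$$
Here $U$ is a bounded box, $\chi$ is a maximum of affine functions, $w_l>0$, and $L_l$ is affine. All data are rational and may depend on $i$. The terms of the sum are the *calls* of the rule.

The scheme has *breadth* at most $\kappa$ if each rule has at most $\kappa$ controls, $\kappa$ affine pieces and $\kappa$ calls, and if for each $i$ at most $\kappa$ of $F_0,\dots,F_i$ are called by rules after the $i$th. Every $F_i$ is finite and convex. A global Lipschitz constant for it, of polynomial length, can be computed recursively from (4.1).

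**Theorem 4.1.** *Suppose given a scheme of breadth at most $\kappa$ on $\mathbb R^d$, a rational affine map $L:[0,1]\to\mathbb R^d$ and a rational $p$. One can construct in polynomial time a linear problem as in §2 whose optimal initial controls are exactly the minimizers of*
$$pu_0+F_T(L(u_0))\quad\text{over }[0,1].$$
*It has $d$ states, horizon $T$, and stage size bounded in terms of $\kappa$ and $d$. Only the matrices $B_\tau$ are random.*

**Proof.** Let layer $i$ consist of $F_0$, $F_i$, and those earlier functions that are called after rule $i$. It has at most $\kappa+2$ members. Each is expressed through layer $i-1$, either by (4.1) or by a single call to itself with unchanged argument.

We normalize in three ways. First, make every control box $[-1,1]^\kappa$. Second, working from layer $T$ downward, rescale the argument in each layer so that $L$ takes values in $X=[-1,1]^d$ and every call maps $X\times[-1,1]^\kappa$ into the interior of $X$. Third, working upward, multiply all functions in each layer by a common positive number so that the weights of all calls made by the layer add up to one. All numbers retain polynomial length.

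Regard the calls made by a layer as outcomes $\omega$, with their weights as probabilities $\pi_\omega$. If an outcome does not belong to a given function, let that function respond to it by calling $F_0$ at $0$. The members $f^0,\dots,f^{r-1}$ of the layer then satisfy
$$f^j(x)=\min_{u\in[-1,1]^\kappa}\Big\{\chi^j(x,u)+\sum_\omega\pi_\omega\bar f^{\,\nu(j,\omega)}(L^{j\omega}(x,u))\Big\},\tag{4.2}$$
where bars refer to the layer below.

Let $\mathbf e$ be the first unit vector. We construct the stages backward in time so that, for layer $i$, the function $G=G_{T-i}$ satisfies
$$G(x+3j\mathbf e)=f^j(x)+M(3j^2+2j\,\mathbf e\cdot x)\qquad(x\in X,\ 0\le j<r)\tag{4.3}$$
with a known integer $M$. For layer $0$ take $G=0$ and $M=0$.

Suppose $\bar G,\bar M$ have been constructed. Use (4.3) to eliminate $\bar f$ from (4.2), and absorb the affine corrections into $\chi^j$. For $x\in X$ this gives
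$$f^j(x)=\min_u\Big\{\tilde\chi^j(x,u)+\sum_\omega\pi_\omega\bar G(\tilde L^{j\omega}(x,u))\Big\},\qquad\tilde L^{j\omega}=L^{j\omega}+3\nu(j,\omega)\mathbf e.$$
Let $\hat\chi^j$ and $\hat L^{j\omega}$ be obtained from $\tilde\chi^j$ and $\tilde L^{j\omega}$ by multiplying all constant terms by a new variable $\lambda_j$.

At state $y$, the new stage has control $z=(z^j)_j$, where $z^j=(x^j,u^j,\lambda_j)$, subject to
$$|x^j|_\infty\le\lambda_j,\qquad|u^j|_\infty\le\lambda_j,\qquad\sum_j\lambda_j=1,\qquad\sum_j(x^j+3j\lambda_j\mathbf e)=y.$$
The next state is $\sum_j\hat L^{j\omega}(z^j)$, and the stage cost is
$$\sum_j\hat\chi^j(z^j)+M\sum_j(3j^2\lambda_j+2j\,\mathbf e\cdot x^j).$$
With a bounded epigraph variable for each $\hat\chi^j$, this is a linear stage of bounded size.

Let $y=x+3k\mathbf e$ with $x\in X$. Take a feasible $z$ and put $\eta=1-\lambda_k$. The constraints give
$$\sum_j(3j^2\lambda_j+2j\,\mathbf e\cdot x^j)-(3k^2+2k\,\mathbf e\cdot x)=\sum_j\big[3(j-k)^2\lambda_j+2(j-k)\,\mathbf e\cdot x^j\big]\ge\eta.\tag{4.4}$$
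Let $z'$ have block $(x,u^k,1)$ in position $k$ and zeros elsewhere. It is feasible, it makes the left side of (4.4) vanish, and $|z-z'|_\infty\le(3r+1)\eta$.

Let $\Theta$ be the stage cost without its $M$ term, plus the expectation of $\bar G$ at the next state. This is a convex function of the control. Under $z'$ every next state lies in the interior of one of the cubes on which (4.3) describes $\bar G$. Hence $\Theta$ has a subgradient at $z'$ whose $\ell^1$ norm is at most a computable number $\Lambda$, independent of $x$, $k$, $z$ and $M$. Consequently
$$\Theta(z)\ge\Theta(z')-(3r+1)\Lambda\eta.$$
With $M=\lceil(3r+1)\Lambda\rceil$, inequality (4.4) shows that $z'$ is at least as good as $z$. Minimizing over controls of the form $z'$ yields (4.3).

We can take $\Lambda$ to be $1+\bar M$ times a number of polynomial length that depends only on the normalized scheme. So all the integers $M$ have polynomial length.

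Finally, let $F_T$ be member $j$ of the top layer, and take $x_0=L(u_0)+3j\mathbf e$ in the rescaled coordinates. By (4.3), $p_0$ can be chosen so that the initial objective is a positive multiple of the desired one, plus a constant. □

## 5. Stochastic Model with One State.

Infimal convolution sorts the slopes of convex functions. This lets it evaluate quantifiers.

**Theorem 5.1.** *For every sufficiently large fixed bound on the stage size, $(\mathcal D)$ is PSPACE-complete for linear problems with $d=1$. The hard instances have a unique optimal $u_0$, which is $0$ or $1$.*

**Proof.** Membership is in Proposition 2.1. Consider a quantified Boolean formula
$$\mathsf Q_nk_n\cdots\mathsf Q_1k_1\;g(k_1,\dots,k_n).$$
Apply Proposition 3.1 to $g$, and write $Z=2^e$, so that $K=2^{n+e}$. Rules of the form (3.2) produce $h$ and then $F=h+\frac12\Phi$ on $[0,K]$.

Identify each $i\in\{0,\dots,K-1\}$ with its string of $n+e$ binary digits. We maintain the following properties.

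(a) On $[i,i+1]$, the function $F$ has slope $y_i+\frac12\psi_i$, where $\psi_i=\pm1$.

(b) The number $y_i$ is a known affine function of the digits of $i$, and $y_{i+1}\ge y_i+2$.

Initially $y_i=2i+1$, and the value of $\psi$ at the string $k_1\dots k_n0^e$ is $2g(k)-1$.

By (b), the difference $b=y_{i+K/2}-y_i$ is the same for all $i<K/2$. Define
$$F^+(x)=h(x)+\min_{u,u'\in[0,K/2]}\{F(u)+F(K/2+u')-bu'+\Lambda|x-u-u'|\},\tag{5.1}$$
where $\Lambda\ge1+\max_i|y_i|$. For $x\in[0,K]$ the penalty is exact. The minimum is then the infimal convolution of two convex functions on $[0,K/2]$, whose slopes on unit intervals are $y_i+\frac12\psi_i$ and $y_i+\frac12\psi_{i+K/2}$.

The slopes of the convolution are obtained by merging these two lists in increasing order. By (b), the two slopes with index $i$ occupy positions $2i$ and $2i+1$. Therefore $F^+$ satisfies (a) and (b), with $y^+_i=y_{\lfloor i/2\rfloor}+2i+1$ and
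$$\psi^+_{2i}=\min\{\psi_i,\psi_{i+K/2}\},\qquad\psi^+_{2i+1}=\max\{\psi_i,\psi_{i+K/2}\}.$$
In other words, the leading digit has been quantified away. A new last digit records the quantifier, with $0$ for universal and $1$ for existential.

Apply (5.1) $n$ times. Let $i$ be the string $0^e$ followed by the codes of $\mathsf Q_1,\dots,\mathsf Q_n$. For the final function, $F(i+u_0)-y_iu_0$ has slope $\frac12$ on $[0,1]$ if the formula is true, and slope $-\frac12$ otherwise.

Only $h$ and the most recent function are ever needed later, so the scheme has bounded breadth. Its data have polynomial length, and Theorem 4.1 completes the reduction. □

## 6. Stochastic Model with Two States.

With two states, a function can describe a stretch of a deterministic process in terms of its two ends. Branching into the two halves of the stretch fits an exponentially long process into a short horizon. Each half must also know which part of the process it represents, and no third variable is available for this. We store that index as the integer nearest to the first state.

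Let $I=[-\frac18,\frac18]$. A *table* is a finite list $\phi_0,\phi_1,\dots$ of functions on $I^2$. A convex Lipschitz function $F$ on $\mathbb R^2$ *encodes* the table with *tilt* $M\ge0$ if, for every index $k$ and all $\xi,\xi'\in I$,
$$F(k+\xi,\xi')=\phi_k(\xi,\xi')+2Mk\xi+\text{const}_k.\tag{6.1}$$
The constants need not be known. A *selector* for a map $g$ between index sets is a convex Lipschitz function $C$ on $\mathbb R^2$ such that, for every index $k$ and real $\mu$,
$$C(k,\mu)=|\mu-g(k)|+\text{const}_k.$$

An affine $g$ has the selector $|\mu-g(x)|$. If $g$ is computed by a circuit, start from $h(x)+\frac12|x-2\mu|$. Apply (3.2) with the integers of Proposition 3.1 in reverse order, carrying $\mu$ along unchanged, and finally replace $x$ by $Zx$. At $x=k$ the result is $h(Zk)+|g(k)-\mu|$. Thus a selector takes a number of rules linear in the size of the circuit.

Below, $h$ stands for the Lipschitz function generated by (3.2), on an interval large enough for all the indices involved. Put $H(x)=h(x+\frac12)-x-\frac12$. For such an index $k$ and $|\xi|\le\frac12$,
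$$h(k+\xi)=k^2+2k\xi+|\xi|,\qquad H(k+\xi)=k^2+2k\xi.\tag{6.2}$$

**Proposition 6.1.** *Let $l$ range over one or two values. Suppose $F^l$ encodes a table $\phi^l$ with tilt $M_l$, and $C^l$ is a selector for a map $g_l$ from a common index set into the index set of $\phi^l$. Write $v=(\xi,\xi',u)$ with $u\in I^2$, and let each of $L_lv$, $L_l'v$ be a coordinate of $v$ or zero. Let $\chi$ be a fixed maximum of affine functions. Then the table*
$$\phi_k(\xi,\xi')=\min_{u\in I^2}\Big\{\chi(v)+\sum_l\phi^l_{g_l(k)}(L_lv,L_l'v)\Big\}\tag{6.3}$$
*is encoded by a function given by one rule of bounded size, which calls only $F^l$, $C^l$ and $h$.*

*If $\Gamma\ge1$ bounds the tilts and Lipschitz constants of the $F^l$, and $\Delta\ge1$ bounds the Lipschitz constants of the $C^l$ and $h$, then the new tilt and Lipschitz constant are $O(\Gamma\Delta^3)$.*

**Proof.** Introduce a control $\zeta\in I$, and for each $l$ a control $\mu_l$ ranging over the interval spanned by the indices of $\phi^l$. With $v=(\zeta,\xi',u)$, define $F(x,\xi')$ as the minimum over $u,\zeta,\mu$ of
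$$
\begin{aligned}
&\chi(v)+\sum_l\big[F^l(\mu_l+L_lv,\,L_l'v)+M_lH(\mu_l-L_lv)\big]\\
&\quad+\Lambda\sum_lC^l(x-\zeta,\mu_l)\\
&\quad+\Lambda'\big[h(x-\zeta)+H(x+\zeta)\big].
\end{aligned}\tag{6.4}
$$
Choose an integer $\Lambda=O(\Gamma\Delta)$ exceeding the Lipschitz constant of the first line in each $\mu_l$. Then choose an integer $\Lambda'=O(\Gamma\Delta^2)$ exceeding the Lipschitz constant of the first two lines in $\zeta$.

Let $x=k+\xi$ with $\xi\in I$. By (6.2), the last bracket equals
$$2k^2+4k\xi+|\xi-\zeta|.$$
Whatever the other controls are, the minimum over $\zeta$ is therefore at $\zeta=\xi$. Then $x-\zeta=k$, and the second line forces $\mu_l=g_l(k)$.

At these integer values, the tilt term $2M_l\mu_lL_lv$ of $F^l$ is cancelled exactly by $M_lH(\mu_l-L_lv)$. What remains is (6.3) plus $4\Lambda'k\xi$ and a constant depending on $k$. So $F$ encodes the table with tilt $2\Lambda'$. The Lipschitz bound can be read from (6.4). □

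One case of (6.3) will be called *halving*. It replaces a table $\phi$ of even length by
$$\phi^+_k(\xi,\xi')=\min_{u\in I}\{\phi_{2k}(\xi,u)+\phi_{2k+1}(u,\xi')\}.\tag{6.5}$$
Its index maps are affine, so it takes a bounded number of rules. If $\phi_k=|\xi'-f_k(\xi)|$ for nonexpansive maps $f_k:I\to I$, the triangle inequality gives
$$\phi_k^+(\xi,\xi')=|\xi'-f_{2k+1}(f_{2k}(\xi))|.\tag{6.6}$$

**Theorem 6.2.** *For every sufficiently large fixed bound on the stage size, $(\mathcal D)$ is EXP-complete for linear problems with $d=2$. Moreover, there is an absolute constant $\delta>0$ such that no deterministic Turing machine decides $(\mathcal D)$ for these problems in time $|\Omega|^\delta$ times a polynomial in the input length. Both lower bounds hold for instances with a unique optimal $u_0$, which is $0$ or $1$.*

**Proof.** Fix a one-tape Turing machine that halts within $2^\nu$ steps on an input $\mathbf w$, where $\nu\ge|\mathbf w|$. Let $a^*=0$ if it accepts and $a^*=1$ otherwise. We construct, in time polynomial in $\nu$, a problem with $T=O(\nu)$ whose unique optimal initial control is $a^*$.

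*Step 1: a long sequence of folds.* Consider the usual tableau circuit for $a^*$. It is an array of copies of a fixed circuit, each reading from three neighbors in the preceding row, with $\mathbf w$ built into the first row. Number the gates by concatenating row, column and position within the copy.

The coefficients $e_{ji}$ in the proof of Proposition 3.1 are then determined from $(j,i)$ by boundedly many additions and comparisons of $O(\nu)$-bit numbers, and a lookup in $\mathbf w$. They are therefore computed by a circuit of size $O(\nu)$, which can be written down in polynomial time.

Apply that proof with one dummy input $k=0$ and one output. Then $\beta=64$ and $m=2^{O(\nu)}$. The folds are at
$$S_2,\quad2S_2-t_1,\quad S_2-t_2,\quad\text{followed by}\quad2S_i-t_i,\ S_i\quad(i=3,\dots,m).$$
Call these $a_1,\dots,a_{2m-1}$. They lead from $s_0=0$ to $s_{2m-1}=2a^*$. Each $a_j$ is a combination of $1,\beta,\dots,\beta^{m-1}$ with integer coefficients of absolute value at most $3$. In particular $0\le s_j<\beta^m$.

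Let $N$ be the least power of two with $N\ge3m$, and put $a_j=0$ for $2m\le j\le N$. Set $\alpha_j=\beta^{j-N-1}a_j$ and $z_j=\beta^{j-N-1}s_j$. Then
$$z_0=0,\qquad z_j=|\beta z_{j-1}-\alpha_j|\in I,\qquad z_N=a^*/32.\tag{6.7}$$
Furthermore,
$$\alpha_j=\sum_{i=1}^Nd_{ji}\beta^{-i},\qquad d_{ji}\in\{-3,\dots,3\},$$
where $d_{ji}$ is computed from $(j,i)$ by a circuit of size $O(\nu)$. Only this small circuit is actually constructed.

*Step 2: the small coefficients.* Let $f_0,\dots,f_8$ be the following nonexpansive affine maps of $I$ into itself:
$$\xi\mapsto(\xi+d')/\beta\quad(d'=-3,\dots,3),\qquad\xi\mapsto\xi/\beta^2,\qquad\xi\mapsto\xi.$$
For a large absolute constant $M$, the table with entries $|\xi'-f_i(\xi)|$ is encoded by
$$\max_{0\le i\le8}\{|\xi'-f_i(x-i)|+M(2ix-i^2)\}.$$
Indeed, at $x=k+\xi$ the coefficient of $M$ equals $k^2+2k\xi$ for $i=k$, and it is smaller by at least $\frac34$ for $i\ne k$.

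Form a list of $2N$ blocks, each consisting of $N$ of these maps. For $j=1,\dots,N$, block $j-1$ uses the digits $d_{jN},\dots,d_{j1}$ in that order, so its composition sends $0$ to $\alpha_j$. Block $N+j-1$ consists of $j$ divisions by $\beta^2$ followed by identities.

The map at a given position of the list is identified by a circuit of size $O(\nu)$ with four output bits. Proposition 6.1, with a selector for this circuit, encodes the corresponding table of length $2N^2$. Halve it $\log_2N$ times. By (6.6) we obtain a table $\psi$ with
$$\psi_{j-1}(0,u)=|u-\alpha_j|,\qquad\psi_{N+j-1}(\xi',u')=|u'-\beta^{-2j}\xi'|.$$

*Step 3: the long process.* Apply Proposition 6.1 again to encode, for $j=1,\dots,N$,
$$
\begin{aligned}
\phi_{j-1}(\xi,\xi')&=\min_{u,u'\in I}\{(|\beta\xi-u|-\xi')_++u'+\psi_{j-1}(0,u)+\psi_{N+j-1}(\xi',u')\}\\
&=(|\beta\xi-\alpha_j|-\xi')_++\beta^{-2j}\xi'.
\end{aligned}
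$$
The second equality holds because the first two terms are 1-Lipschitz in $u$ and $u'$, respectively.

After $\log_2N$ further halvings a single entry is left. If $F$ encodes it, then $F(0,\xi_N)$ is, up to a constant, the minimum of
$$\sum_{j=1}^N\big[(|\beta\xi_{j-1}-\alpha_j|-\xi_j)_++\beta^{-2j}\xi_j\big]\tag{6.8}$$
over $\xi_1,\dots,\xi_{N-1}\in I$, with $\xi_0=0$.

We claim that $(z_1,\dots,z_N)$ is the only minimizer of (6.8) on $I^N$. Put $\varepsilon_j=\xi_j-|\beta\xi_{j-1}-\alpha_j|$. By (6.7) and induction, $|\xi_j-z_j|\le\sum_{i\le j}\beta^{j-i}|\varepsilon_i|$. Hence
$$\xi_j-z_j\ge\varepsilon_j-\sum_{i<j}\beta^{j-i}|\varepsilon_i|.$$
The excess of (6.8) over its value at $z$ is therefore at least
$$\sum_j\Big[(-\varepsilon_j)_++\beta^{-2j}\varepsilon_j-\frac{\beta^{-2j}}{\beta-1}|\varepsilon_j|\Big]\ge\tfrac12\sum_j\beta^{-2j}|\varepsilon_j|.$$
This proves the claim. It follows that $F(0,u_0/32)$ has the unique minimizer $u_0=a^*$ on $[0,1]$.

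*Step 4: size.* The function $h$ is needed on an interval of length $2^{O(\nu)}$. It is generated once, by $O(\nu)$ rules. The one selector that comes from a circuit takes $O(\nu)$ rules, and so do all the halvings together.

At any point only $h$, the current table and at most two selectors are needed later, so the breadth is bounded by an absolute constant. In Proposition 6.1 we can take $\Delta=2^{O(\nu)}$ throughout, so all coefficients have $O(\nu^2)$ bits. Theorem 4.1 gives the required problem, with bounded stage size, $T=O(\nu)$ and $|\Omega|\le2^{O(\nu)}$.

Taking $\nu$ polynomial in $|\mathbf w|$ proves EXP-hardness, and Proposition 2.1 gives membership.

For the second assertion, the time hierarchy theorem provides a language decidable in time $2^{O(|\mathbf w|)}$ but not in time $O(2^{|\mathbf w|})$. For this language our problems have length polynomial in $|\mathbf w|$ and satisfy $|\Omega|\le2^{c|\mathbf w|}$ for a constant $c$. An algorithm of the stated kind with $\delta=1/(2c)$ would decide the language in time $2^{|\mathbf w|/2}$ times a polynomial, a contradiction. □

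The dimension counted in Theorems 5.1 and 6.2 is that of the argument of $G_\tau$, with $B_\tau$ revealed after $u_\tau$ is chosen, as [**1**] permits. In the customary recourse formulation one would pass $u_\tau$ itself to the next stage. The same lower bounds then hold with a larger, but still constant, number of linking variables.

For one state variable with quadratic terms allowed, our results place the stochastic problem between PSPACE and EXP. We have not determined its exact complexity.
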